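# Closed-Loop PnP: Noise-Injected ADMM States Asymptotically Replace Clean Targets in Single-Image Deblurring and Inpainting

Claude

*Autonomous unpublished manuscript*

## Abstract

When clean images are unavailable, a plug-and-play (PnP) prior can be trained on the solver's own intermediate states. The existing analysis of this idea assumes a fixed ideal score and an injective operator, so it does not say what such training learns. We analyze a randomized variant with training inside the loop. ADMM receives calibrated noise, a prior on image tiles is refitted by near-optimal score matching after every iteration, and the denoiser returns a posterior draw. We assume bounded pixels, Gaussian noise of known level, and a sufficiently large penalty.

For every local operator, the loop maximizes the marginal likelihood up to a tile-boundary term and the training error. It does so from any initial image, in a number of iterations independent of image size, with no concavity or mixing assumption. For a finite blur followed by random masking, we deduce that the output asymptotically has the same local statistics as the clean image, jointly with the data. This holds for every image, with the comparison made after blurring if the blur has spectral zeros. A least-squares readout trained on this output then asymptotically attains the Bayes risk for every bounded stationary field with no spectral mass on those zeros. The constants are exponential in the tile area.

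## 1 Introduction

In scientific imaging, the only training data may be the corrupted image that one wants to restore. PnP-ADMM (Venkatakrishnan et al., 2013) alternates between a data-fidelity term $f$ and a denoiser $\mathcal C_k$:

$$
A^{k+1}=\operatorname{prox}_{f/\rho}(V^k-U^k),\qquad C^k=A^{k+1}+U^k,\qquad V^{k+1}=\mathcal C_k(C^k),\qquad U^{k+1}=C^k-V^{k+1}. \tag{1}
$$

Cui et al. (2026) point out two problems with using a pretrained denoiser here. It was trained on images from another domain, and it expects a clean image plus white noise, which the state $C^k$ need not be. Their method, S³-PnP, learns a score from the states themselves at test time.

Their theorem does not cover this learning step. It takes the exact score of the observations as given, and it requires positive-definite fidelity and a Lipschitz condition. Three difficulties remain. The states depend on the prior that is trained on them. There is only one image, and blur couples its patches. Finally, in the null space of the operator, the states contain only what the solver put there.

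Can a solver trained on its own states recover what supervised training on the clean image would have provided? We show that it can, once the right amount of noise is added to (1). Our contributions are:

- **Global convergence with training in the loop.** For bounded pixels, local operators and a large enough penalty, we bound the suboptimality of the learned prior at every iteration (Theorem 1). The operator may be singular, the likelihood nonconcave, and the posterior slowly mixing.
- **Solver states as clean targets.** For random masking after a finite blur without spectral zeros, both mismatches vanish in local statistics, uniformly over bounded images (Theorem 2). A readout fitted to the solver output asymptotically attains the Bayes risk of every bounded stationary field. Spectral zeros are allowed if the field puts no mass on them (Corollary 1).
- **A nearly parametric rate without blur.** For a fixed tile size and any $\theta\in(0,1)$, the learned posterior mean on $n$ pixels is within mean squared distance $O(n^{-1+\theta})$ of its oracle counterpart after $O(n^\theta)$ iterations (Theorem 3).

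These results concern the randomized algorithm of Section 3. They are not guarantees for the deterministic S³-PnP implementation.

## 2 Related Work

**Plug-and-Play Priors and Solver States.** Shrestha and Fu (2026) use noise and Langevin steps to move ADMM states toward the inputs of a pretrained score. Cui et al. (2026) adapt the score to the states. Our noise calibration rests on a known Gaussian augmentation (Marnissi et al., 2018; Fan et al., 2023), which Wang et al. (2026) use to remove the bias of split Gibbs sampling. We adapt it to retain the dual variable. The equivalence between multilevel score matching and likelihood is also known (Song et al., 2021).

**Learning Priors from Corrupted Data.** Our loop is a stochastic EM method (Celeux and Diebolt, 1985) with a partial E-step (Neal and Hinton, 1998). Rozet et al. (2024) and Hosseintabar et al. (2025) train diffusion models by EM. The latter prove convergence with fresh independent data in each round, up to the error of a learned posterior sampler. Global guarantees for particle methods assume joint log-concavity or a joint log-Sobolev inequality (Kuntz et al., 2023; Caprio et al., 2025).

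The closest result is that of Fan et al. (2023), who learn an i.i.d. prior in a single linear model by a continuous-time gradient flow. They need a posterior log-Sobolev inequality, which they prove at high noise, and an initialization in a sublevel set on which the negative log-likelihood is convex. Theorem 1 needs neither and applies to the discrete random algorithm. In exchange, it requires a local operator and has a boundary term.

**Universal Restoration and Entropy Methods.** Competing with sliding-window rules without knowing the source goes back to Weissman et al. (2005), who invert the channel explicitly. Weissman and Ordentlich (2005) show that good lossy codes at a matched distortion reproduce posterior statistics. We show that a self-trained solver reaches such statistics. The proof draws on free-energy dissipation for lattice systems (Holley, 1971), comparison with erasure channels (Polyanskiy and Wu, 2017), Shearer-type inequalities (Caputo and Parisi, 2021), and description-length bounds (Barron and Cover, 1991). Theorem 3 uses moment comparisons as in Wu and Yang (2020). Nearly parametric rates for direct likelihood maximization in denoising appear in Saha and Guntuboyina (2020).

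## 3 Method

### 3.1 Score Learning in Closed Loop

We observe $y=Mx+\xi$, where $M$ is known, $x\in[-b,b]^n$, and $\xi$ is white Gaussian noise. Rescaling $y$ and $x$ makes the noise variance and the penalty $\rho$ equal to one. We assume $\|M\|<1$, which says that the penalty exceeds the curvature of $f(A)=\frac12\|y-MA\|^2$. Since $b$ is arbitrary, this does not restrict the signal-to-noise ratio. Put

$$
H=M^\top M,\qquad h=M^\top y,\qquad S=(I-H)^{1/2},\qquad G=H(I+H)^{-1}.
$$

Throughout, $\gamma$ is the standard Gaussian law and each $\zeta$ is a fresh draw from it. Constants denoted by $K$ may change from line to line.

**Training on states.** Split the pixels into $N$ tiles of $d$ pixels each, and write $x_i$ for tile $i$. A *tile prior* is a probability measure $\nu$ on $[-b,b]^d$, shared by all tiles. Define

$$
g_c(v)=e^{\langle c,v\rangle-\|v\|^2/2},\qquad g_c(\nu)=\int g_c\,d\nu,\qquad \ell(C,\nu)=\sum_{i=1}^N\log g_{C_i}(\nu).
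$$

The score network associated with $\nu$ is $s_\nu(\cdot,\Delta)=\nabla\log\big(\nu*\mathcal N(0,(1+\Delta)I)\big)$. Its score-regression loss on a state tile $c$ is

$$
\mathcal J_\Delta(\nu;c)=\mathbb E\big\|s_\nu(c+\sqrt\Delta\,\zeta,\Delta)+\zeta/\sqrt\Delta\big\|^2 .
$$

By Lemma 1 below, minimizing this loss over all tiles and perturbation levels amounts to maximizing $\ell(C,\cdot)$.

We allow any training procedure, possibly depending on the data and all earlier states, that returns $\nu_k$ in a fixed finite set $\mathcal P$ of tile priors and satisfies

$$
\frac1N\,\mathbb E\Big[\sup_\nu\ell(C^k,\nu)-\ell(C^k,\nu_k)\Big]\le\delta\quad\text{for all }k .
$$

The supremum is over all tile priors. The *training error* is

$$
\epsilon=\delta+\frac{\log|\mathcal P|}{N},
$$

and we assume $0<\epsilon\le1$. Appendix B gives explicit procedures with small $\epsilon$.

> **Algorithm 1: Closed-loop PnP.** Choose any $V^0\in[-b,b]^n$, possibly using the data. Set $C^0=V^0-\nabla f(V^0)+S\zeta$. For $k=0,1,\dots$:
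>
> 1. Train $\nu_k$ on the tiles of $C^k$.
> 2. Independently for each tile, draw $V_i^{k+1}$ from the denoising posterior $g_{C_i^k}(v)\,\nu_k(dv)/g_{C_i^k}(\nu_k)$.
> 3. Set $U^{k+1}=C^k-V^{k+1}$.
> 4. Set $A^{k+2}=\operatorname{prox}_f(V^{k+1}-U^{k+1})+S(I-G^2)^{1/2}\zeta$ and $C^{k+1}=A^{k+2}+U^{k+1}$.

Let $L(v)=e^{\langle h,v\rangle-\langle v,Hv\rangle/2}$. Up to a factor independent of $\nu$, the marginal likelihood is $L(\nu)=\int L\,d\nu^{\otimes N}$. The posterior is $P^\nu=L\,\nu^{\otimes N}/L(\nu)$. Let $\Pi^\nu$ be the law of

$$
c=h+S^2v+Sw,\qquad (v,w)\sim P^\nu\otimes\gamma. \tag{2}
$$

**Lemma 1.**

(i) **Training objective.** For any tile priors $\nu,\nu'$ and any $c\in\mathbb R^d$,

$$
\frac12\int_0^\infty\big[\mathcal J_\Delta(\nu;c)-\mathcal J_\Delta(\nu';c)\big]\,d\Delta=\log g_c(\nu')-\log g_c(\nu).
$$

(ii) **Invariance.** Freeze the prior at $\nu$ and fix the data. If $C^k\sim\Pi^\nu$, then $V^{k+1}\sim P^\nu$ and $C^{k+1}\sim\Pi^\nu$.

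The proof is in Appendix A.1.

### 3.2 Global Convergence

Two tiles are *neighbors* if the support of some row of $M$ meets both. Such a row is *crossing*. Let $B$ be the sum, over crossing rows $p$, of the oscillation of $v\mapsto\frac12(y_p-(Mv)_p)^2$ on $[-b,b]^n$. Put $\beta=\mathbb EB/N$.

**Theorem 1.** Suppose that $\|M\|<1$ and each tile has at most eight neighbors. The data $(M,y)$ may be fixed, or random with $\mathbb E\|y\|^2<\infty$, and need not follow the noise model. There is $\Lambda=\Lambda(b,d)\le e^{K(1+b^2)d}$, with $K$ absolute, such that for every tile prior $\pi$, every $V^0$ and every $k\ge0$,

$$
\frac1N\,\mathbb E\Big[\log\frac{L(\pi)}{L(\nu_k)}+\mathrm{KL}\big(\operatorname{law}(C^k\mid M,y,\nu_k)\,\big\|\,\Pi^{\nu_k}\big)\Big]\le20\beta+\frac{4\Lambda}{k+1}+3\sqrt{\Lambda\epsilon}. \tag{3}
$$

For fixed data, take $\pi$ to maximize the marginal likelihood. Both terms on the left are then nonnegative, so the prior is nearly optimal and the states are near its equilibrium. For square tiles of side $r$ and a fixed blur, $\beta=O(r)$, which is $O(1/r)$ per pixel.

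The difficulty is that one iteration is only guaranteed to make progress of order $e^{-Kd}$, while the coupling between tiles has size $\beta$. Treating the coupling as a per-step perturbation therefore fails. The proof in Appendix A.2 compares the injected noise with a channel that erases whole tiles, and pays the boundary cost only on the erased ones. Progress and boundary cost then carry the same small factor.

## 4 Restoration Guarantees

### 4.1 Observation Model and Local Statistics

Let $x$ be a square image with periodic boundary, cut into square tiles of side $r$, so $d=r^2$. Both sides are powers of two. We observe

$$
o_p=(\omega_p,y_p),\qquad y_p=\omega_p\,(\kappa*x)_p+\xi_p. \tag{4}
$$

The masks $\omega_p$ are i.i.d. Bernoulli$(\alpha)$ with $\alpha\in(0,1]$, independent of the noise. The blur $\kappa\neq0$ has finite support, and the penalty is large enough that $\|\kappa\|_1<1$. Write $\hat\kappa$ for the transfer function of $\kappa$ on $\mathbb Z^2$.

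A *local statistic* of width $s$ is a bounded measurable function $\varphi$ of the entries of its arguments in an $s\times s$ window containing the origin. We write $\langle\varphi\rangle$ for its average over all $n$ translations. For a statistic $\varphi(v,o)$, put $\bar\varphi(v)=\mathbb E\varphi(v,o')$, where $o'$ is a fresh observation (4) of $v$. Finally, let

$$
\tau=\frac1r+\frac{\Lambda}{k+1}+\sqrt{\Lambda\epsilon}.
$$

By Appendix B, one can have $\tau\to0$ as $n\to\infty$ with $k=n^{o(1)}$. One can also bring $\tau$ below any fixed tolerance, for all large $n$, with $r$ and $k$ independent of $n$.

### 4.2 State Statistics and Reconstruction Error

**Theorem 2.** Run Algorithm 1 under model (4), and write $V=V^{k+1}$ and $C=C^k$. The following hold for every $x\in[-b,b]^n$, with $K=K(b,\kappa)$.

(i) **Data calibration.** For every local statistic $\varphi(v,o)$ of width $s$,

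$$
\mathbb E\big|\langle\varphi(V,o)\rangle-\langle\bar\varphi(V)\rangle\big|\le Ks\|\varphi\|_\infty\sqrt\tau .
$$

(ii) **State calibration.** For every local statistic $\varphi(v,c)$ of width $s$,

$$
\mathbb E\big|\langle\varphi(V,C)\rangle-\langle\mathbb E_\zeta\,\varphi(V,V+\zeta)\rangle\big|\le Ks\|\varphi\|_\infty\sqrt\tau .
$$

(iii) **Recovery of clean statistics.** Let $\varphi$ be a fixed local statistic, continuous in its first argument. As $\tau\to0$, uniformly in $x$,

$$
\mathbb E\big|\langle\varphi(\kappa*V,o)\rangle-\langle\varphi(\kappa*x,o)\rangle\big|\to0 .
$$

If $\hat\kappa$ has no zeros, the same holds with $V$ and $x$ in place of $\kappa*V$ and $\kappa*x$.

Suppose $\hat\kappa$ has no zeros. Parts (ii) and (iii) then show that the states have the local statistics of $x+\zeta$, which is the input a supervised denoiser would be trained on. Both mismatches thus disappear. Part (iii) also lets $V$ replace $x$ in any bounded continuous local loss, including at masked pixels.

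A *sliding-window rule* $F$ applies one local statistic of the data at every pixel. Given a finite family $\mathcal F$ of such rules and a filter $T$, define the readout

$$
\hat x=\hat F(o),\qquad \hat F\in\arg\min_{F\in\mathcal F}\|F(o)-T*V\|^2 .
$$

Write $\|u\|_n^2=\mathbb E\|u\|^2/n$.

**Corollary 1.** Assume model (4).

(i) **Every image.** Fix $\mathcal F$, and let $T=q*\kappa$ for a fixed finite filter $q$. If $\hat\kappa$ has no zeros, $T$ may also be the identity. As $\tau\to0$, uniformly in $x$,

$$
\|\hat x-x\|_n\le\min_{F\in\mathcal F}\|F(o)-x\|_n+2\|x-T*x\|_n+o(1).
$$

(ii) **Bayes risk.** There is a schedule for the algorithm and readout, depending only on $(n,b,\kappa,\alpha)$ and using $n^{o(1)}$ iterations, with the following property. Let $X$ be any stationary field on $\mathbb Z^2$ with values in $[-b,b]$, whose uncentered spectral measure gives no mass to $\{\hat\kappa=0\}$. If $x$ is its restriction to the image, then

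$$
\limsup_{n\to\infty}\|\hat x-x\|_n^2\le\mathbb E\big(X_0-\mathbb E[X_0\mid o_p,\ p\in\mathbb Z^2]\big)^2 .
$$

The right side is the risk of an estimator that knows the law of $X$ and observes the whole lattice. No Markov, mixing or ergodicity assumption is made on $X$. Appendix A.3 contains both proofs.

### 4.3 Rates without Blur

Because $\Lambda$ is exponential in $d$, the preceding bounds decay at best logarithmically in $n$. Without blur there is no boundary term, and the readout is unnecessary.

Let $\hat x_\nu$ be the mean of $P^\nu$, and let $\pi$ be the empirical distribution of the clean tiles. The oracle $\hat x_\pi$ has the least risk among rules that apply the same function to the data of every tile.

**Theorem 3.** In model (4), let $\kappa*x=ax$ with $0<a<1$. For every $\theta\in(0,1)$ there is $K=K(a,b,d,\alpha,\theta)$ such that, for every $x\in[-b,b]^n$ and every $k\ge K\epsilon^{-\theta}$,

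$$
\|\hat x_{\nu_k}-\hat x_\pi\|_n^2\le K\epsilon^{1-\theta}.
$$

Moreover, training error $\epsilon=O(N^{-1}\log^{d+1}N)$ is attainable.

The proof is in Appendices A.4 and B.

### 4.4 Ablation of the Injected Noise

Without noise, the loop can remain at a useless prior even with unlimited training data.

**Proposition 1.** In model (4), let the pixels be i.i.d. and symmetric, and let $a=\|\kappa\|_1$ satisfy $a^2+a^4b^2<1$. Delete the Gaussian terms from Algorithm 1, start at $V^0=0$, and train by maximizing the population objective $\mathbb E\,\ell(C^k,\cdot)$. Then $V^k=0$ for all $k$ and every tile size.

In unscaled variables, the condition on $a$ holds for all sufficiently large penalties. The proof is in Appendix A.5.

## 5 Conclusion

With calibrated noise and posterior draws, ADMM can train its prior on its own states and converge globally up to boundary and training errors. Under random masking and a blur without spectral zeros, the output of one run asymptotically replaces the clean image in local supervised losses. The analysis requires known Gaussian noise, bounded pixels, and networks that are exact scores of tile priors. Its constants are too large to predict performance at practical tile sizes, and we report no experiments. Overlapping receptive fields and nonlocal operators remain open.

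## A Proofs

When an actual law and a reference law are specified, $D[X\mid Y]$ denotes the KL divergence between their conditional laws of $X$ given $Y$, averaged under the actual law. We use the chain rule, data processing, and three standard facts.

- **(F1)** If $X$ is independent of $Y'$ given $Y$ under the reference, then $D[X\mid Y]\le D[X\mid Y,Y']$, by convexity. In particular, divergence from a product law is at least the sum of the marginal divergences.
- **(F2)** $\mathbb E_\mu\psi\le\mathrm{KL}(\mu\|\mu')+\log\mathbb E_{\mu'}e^\psi$.
- **(F3)** For a symmetric matrix $\Gamma$ with $\|\Gamma\|\le1$, the kernel $w\mapsto\Gamma w+(I-\Gamma^2)^{1/2}\zeta$ multiplies $\mathrm{KL}(\cdot\|\gamma)$ by at most $\|\Gamma\|^2$. For scalar $\Gamma$, this is entropy decay for the Ornstein–Uhlenbeck semigroup (Bakry et al., 2014, Chapter 5). In general, first apply the $\gamma$-preserving kernel with matrix $\Gamma/\|\Gamma\|$.

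### A.1 Proof of Lemma 1

**Integrating the score loss.** Let $p_\Delta$ be the density of $\nu*\mathcal N(0,(1+\Delta)I)$. The heat equation and Gaussian integration by parts give

$$
\frac{d}{d\Delta}\mathbb E\log p_\Delta(c+\sqrt\Delta\zeta)=\mathbb E\Big[\tfrac12\|s_\nu\|^2+\operatorname{div}s_\nu\Big]=\tfrac12\Big(\mathcal J_\Delta(\nu;c)-\frac d\Delta\Big).
$$

Subtract the same identity for $\nu'$ and integrate. The term at infinity vanishes, because bounded support gives $|\log(p_\Delta/p'_\Delta)(z)|\le K(1+\|z\|)/(1+\Delta)$. At zero, $p_0(c)/p_0'(c)=g_c(\nu)/g_c(\nu')$. This proves (i).

**Identifying the joint law.** Let $Q=\mathcal N(h,S^2)$. Completing the square gives

$$
L(v)\,\mathcal N(h+S^2v,S^2)(dc)=\prod_i g_{c_i}(v_i)\,Q(dc),\qquad\text{hence}\qquad \Pi^\nu(dc)=\frac{e^{\ell(c,\nu)}}{L(\nu)}\,Q(dc). \tag{5}
$$

So Step 2 draws $v$ from its conditional law given $c$ under (2).

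**Rewriting the dual update.** Since $\operatorname{prox}_f(u)=(I+H)^{-1}(h+u)$, Steps 3 and 4 give

$$
C^{k+1}=(I+H)^{-1}\big(h+S^2V^{k+1}+HC^k\big)+S(I-G^2)^{1/2}\zeta .
$$

Write $v=V^{k+1}$ and define $w$ by $C^k=h+S^2v+Sw$. Then

$$
C^{k+1}=h+S^2v+Sw^+,\qquad w^+=Gw+(I-G^2)^{1/2}\zeta. \tag{6}
$$

The map $w\mapsto w^+$ preserves $\gamma$, which proves (ii). ∎

We record one consequence. The vector $z^k=S^{-1}(C^k-h)$ satisfies

$$
z^{k+1}=Gz^k+(I-G)SV^{k+1}+(I-G^2)^{1/2}\zeta .
$$

Since $\|G\|\le\frac12$, induction shows that

$$
z^k\text{ is a standard Gaussian vector plus a vector of norm at most }2b\sqrt n. \tag{7}
$$

### A.2 Proof of Theorem 1

We bound the entropy dissipated by one iteration, use it to control the likelihood gap, and then account for retraining. Set

$$
\eta=\min\Big\{\tfrac1{16},\ \Pr\big(|\mathcal N(0,\tfrac12)|>b\big)^d\Big\},\qquad \Theta=e^{4b^2d},\qquad W=1+16\Theta^5,\qquad \Lambda=\frac{288W}{\eta^2},
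$$

and put $\mathcal G(\nu)=\log(L(\pi)/L(\nu))$.

In Steps 1–4, the data and $\nu$ are fixed. Let $c$ have any law with finite second moment and finite divergence $D$ from $\Pi^\nu$. Run one iteration with prior $\nu$, producing $v$, $w$ and the next state $c^+$ as in (6). The reference law is the same experiment started from $\Pi^\nu$, under which $(v,w)\sim P^\nu\otimes\gamma$. Thus $D=D[v]+D[w\mid v]$. Define the dissipation $\mathcal E=D-D[c^+]\ge0$.

**Step 1: Comparing the noise with erasure.** Using independent standard Gaussians, we may write

$$
w^+=\frac{w'+\zeta_2}{\sqrt2},\qquad w'=\sqrt2\,Gw+(I-2G^2)^{1/2}\zeta_1,\qquad \zeta_2=S\zeta_3+H^{1/2}\zeta_4 .
$$

By (6), $c^+$ is a function of $w'$, $v+\zeta_3/\sqrt2$ and $\zeta_4$.

The laws $\mathcal N(v_i,I/2)$, for $v_i\in[-b,b]^d$, share a common component of mass $\eta$. Let $\Omega$ contain each tile independently with probability $\eta$, independently of $(v,w')$. Then $v+\zeta_3/\sqrt2$ can be simulated from $(\Omega,v_{\Omega^c})$. Data processing and the chain rule give

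$$
D[c^+]\le D[v,w']-\mathbb E_\Omega D[v_\Omega\mid v_{\Omega^c},w'] .
$$

By (F3), applied conditionally on $v$, we have $D[v,w']\le D-\frac12D[w\mid v]$. By (F1), dropping $w'$ from the conditioning can only decrease the last divergence. Therefore

$$
\mathcal E\ge\tfrac12D[w\mid v]+\mathcal E_0,\qquad \mathcal E_0:=\mathbb E_\Omega D[v_\Omega\mid v_{\Omega^c}]. \tag{8}
$$

**Step 2: Bounding the global divergence.** Let $L_i^0$ be the likelihood factor from rows supported in tile $i$. Let $P^0=\bigotimes_iP_i^0$, with $P_i^0\propto L_i^0\nu$, be the posterior without crossing rows. Write $D^0$ for divergences relative to $P^0$.

Let $B_i$ be the part of $B$ from rows meeting tile $i$. A row meets at most nine tiles, so $\sum_iB_i\le9B$. Also,

$$
\Big|\log\frac{dP^\nu}{dP^0}\Big|\le B,\qquad \Big|\log\frac{dP^\nu(v_\Omega\mid v_{\Omega^c})}{dP^0(v_\Omega)}\Big|\le\sum_{i\in\Omega}B_i .
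$$

The chain rule and (F1) give

$$
D^0[v_\Omega\mid v_{\Omega^c}]=\sum_{i\in\Omega}D^0[v_i\mid v_{\Omega^c},v_{<i}]\ge\sum_{i\in\Omega}D^0[v_i\mid v_{<i}].
$$

The right side has mean $\eta D^0[v]$. Hence $\mathcal E_0\ge\eta D^0[v]-9\eta B\ge\eta(D[v]-10B)$. Together with (8), this yields

$$
D\le10B+\mathcal E/\eta. \tag{9}
$$

**Step 3: Bounding the local divergences.** We also need a bound with no boundary term. Let $\partial i$ be the set of neighbors of tile $i$. In the expansion

$$
D[v_\Omega\mid v_{\Omega^c}]=\sum_{i\in\Omega}D[v_i\mid v_{\Omega^c},v_{<i}],
$$

keep only the tiles with $\partial i\cap\Omega=\emptyset$. By the Markov property of $P^\nu$ and (F1), each kept term is at least $D[v_i\mid v_{\partial i}]$. A tile is kept with probability at least $\eta(1-\eta)^8\ge\eta/2$. Thus $\sum_iD[v_i\mid v_{\partial i}]\le2\mathcal E_0/\eta$.

Put $e=Sw$. Under the reference, $e\sim\mathcal N(0,I-H)$ independently of $v$. Color the tiles with nine colors so that neighbors differ. Within each color the $e_i$ are independent under the reference, so (F1) gives $\sum_iD[e_i\mid v]\le9D[w\mid v]$.

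Finally,

$$
c_i=\tilde h_i+(I-H_{ii})v_i+e_i,\qquad \tilde h_i=h_i-\sum_{j\in\partial i}H_{ij}v_j. \tag{10}
$$

So $D[c_i\mid v_{\partial i}]\le D[v_i\mid v_{\partial i}]+D[e_i\mid v]$. Summing, and using (8) and $18\le2/\eta$, we obtain

$$
\sum_iD[c_i\mid v_{\partial i}]\le2\mathcal E/\eta. \tag{11}
$$

**Step 4: Relating the training loss to the likelihood gap.** Fix $i$ and $v_{\partial i}$. Under the reference, $v_i$ follows $\nu$ tilted by $\tilde L(v_i)=e^{\langle\tilde h_i,v_i\rangle-\langle v_i,H_{ii}v_i\rangle/2}$. By (10), the reference law of $c_i$ is the law (2) for a one-tile problem with parameters $(\tilde h_i,H_{ii})$. Call it $\tilde\Pi^\nu$, and write $\tilde{\mathbb E}$ for its expectation.

Identity (5) for this problem gives

$$
R(c_i):=\frac{g_{c_i}(\pi)}{g_{c_i}(\nu)}=u_i\,\frac{d\tilde\Pi^\pi}{d\tilde\Pi^\nu}(c_i),\qquad u_i=\frac{\tilde L(\pi)}{\tilde L(\nu)} .
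$$

Both laws are mixtures of Gaussians, and any two components satisfy $1+\chi^2\le\Theta$. By joint convexity of $\chi^2$,

$$
\tilde{\mathbb E}R=u_i,\qquad \tilde{\mathbb E}R^2\le\Theta u_i^2,\qquad \tilde{\mathbb E}R^{-1}\le\Theta/u_i .
$$

Define $W_i=\mathbf 1\{u_i\le4\Theta^2\}\,\tilde{\mathbb E}(R-1)^2$, so that $0\le W_i\le W$. We claim that for $0\le t\le\frac12$,

$$
\log\tilde{\mathbb E}(1-t+tR)^{-1}\le-t\log u_i+2t^2W_i. \tag{12}
$$

If $u_i\le4\Theta^2$, apply $(1+z)^{-1}\le1-z+2z^2$, valid for $z\ge-\frac12$, to $z=t(R-1)$. Then use $u_i-1\ge\log u_i$.

If $u_i>4\Theta^2$, the weighted AM–GM inequality gives $1-t+tR\ge((1+R)/2)^{2t}\ge(R/2)^{2t}$. Jensen's inequality then bounds the expectation in (12) by $(2\Theta/u_i)^{2t}\le u_i^{-t}$. This proves the claim.

Let $u_i^0=L_i^0(\pi)/L_i^0(\nu)$. Removing crossing rows gives

$$
|\log u_i-\log u_i^0|\le B_i,\qquad \Big|\mathcal G(\nu)-\sum_i\log u_i^0\Big|\le B. \tag{13}
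$$

Apply (F2) to $-\log(1-t+tR(c_i))$ conditionally on $v_{\partial i}$, and sum over $i$. With $\nu^t=(1-t)\nu+t\pi$, equations (11)–(13) give

$$
t\big(\mathcal G(\nu)-10B\big)\le\frac{2\mathcal E}\eta+2t^2\sum_i\mathbb EW_i+\mathbb E\big[\ell(c,\nu^t)-\ell(c,\nu)\big].
$$

Adding $t$ times (9) yields

$$
t\big(D+\mathcal G(\nu)-20B\big)\le\frac{3\mathcal E}\eta+2t^2\sum_i\mathbb EW_i+\mathbb E\big[\ell(c,\nu^t)-\ell(c,\nu)\big]. \tag{14}
$$

**Step 5: Accounting for retraining.** Write $\mathcal O=(M,y)$. For a random state $C$ and a random $\nu\in\mathcal P$, define

$$
\Phi(C,\nu)=\frac1N\,\mathbb E\Big[\mathrm{KL}\big(\operatorname{law}(C\mid\mathcal O,\nu)\,\|\,\Pi^\nu\big)+\mathcal G(\nu)\Big].
$$

The left side of (3) is $\Phi_k:=\Phi(C^k,\nu_k)$. By (5),

$$
N\Phi(C,\nu)=\mathbb E\,\mathrm{KL}\big(\operatorname{law}(C\mid\mathcal O)\,\|\,\Pi^\pi\big)+\mathrm I(C;\nu\mid\mathcal O)+\mathbb E\big[\ell(C,\pi)-\ell(C,\nu)\big]. \tag{15}
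$$

The mutual information lies in $[0,\log|\mathcal P|]$, and the last term is finite along the iterates by (7). The training condition therefore gives

$$
\Phi_{k+1}\le\Phi(C^{k+1},\nu_k)+\epsilon .
$$

At $k=0$, convexity bounds the first term of (15) by $2b^2n$. Hence $\Phi_0\le2b^2d+\epsilon\le W$.

Conditionally on $(\mathcal O,\nu_k)$, the transition from $C^k$ to $C^{k+1}$ is the frozen iteration of Steps 1–4. So $\Phi(C^{k+1},\nu_k)=\Phi_k-\mathbb E\mathcal E/N$. Now average (14), whose last term has mean at most $N\delta$. Writing $\overline W_k=N^{-1}\sum_i\mathbb EW_i\le W$, we get, for every $t\in[0,\frac12]$,

$$
\Phi_{k+1}-20\beta\le\Big(1-\frac{\eta t}3\Big)(\Phi_k-20\beta)+\eta t^2\overline W_k+2\epsilon. \tag{16}
$$

**Step 6: Solving the recursion.** Put

$$
\lambda_\infty=\sqrt{2\epsilon/\Lambda},\qquad \lambda_k=\lambda_\infty+\frac2{k+24/\eta}\le\frac\eta6 .
$$

We show by induction that $\Phi_k-20\beta\le2\Lambda\lambda_k$. The case $k=0$ holds because $2\Lambda\lambda_0\ge W$. Taking $t=3\lambda_k/\eta$ in (16) gives

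$$
\begin{aligned}
\Phi_{k+1}-20\beta&\le2\Lambda\lambda_k(1-\lambda_k)+\Lambda\lambda_k^2+\Lambda\lambda_\infty^2\\
&\le2\Lambda\lambda_k-\Lambda(\lambda_k-\lambda_\infty)^2\le2\Lambda\lambda_{k+1}.
\end{aligned}
$$

This implies (3). ∎

### A.3 Proofs of Theorem 2 and Corollary 1

Let the support of $\kappa$ lie in a square of side $s_0$ containing the origin. We may assume $r\ge s+4s_0$, since otherwise (i) and (ii) are trivial. Each tile then has at most eight neighbors, and $\beta\le Kr$. Apply Theorem 1 with $\pi$ equal to the empirical distribution of the clean tiles.

**Pooling the tiles.** Let $O_i$ collect the observations whose blur footprints lie in tile $i$. The $O_i$ are independent, and each is obtained from $x_i$ through the same channel. Let $\mathsf P_\nu$ be the output law of this channel for input law $\nu$. If $j$ is an independent uniform tile index, then $O_j\sim\mathsf P_\pi$. Also, $(d\mathsf P_\pi/d\mathsf P_\nu)(O_i)=u_i^0$.

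Compare the law of $(\nu_k,V_j,O_j)$ with the following reference: keep the law of $\nu_k$, draw a tile from $\nu_k$, and pass it through the channel. By the chain rule, the divergence is

$$
\mathcal R=\mathrm I(\nu_k;O_j)+\mathbb E\log u_j^0+\mathbb E\,\mathrm{KL}\big(\operatorname{law}(V_j\mid O_j,\nu_k)\,\|\,P_j^0\big).
$$

We bound the three terms in turn.

- By independence, the first is at most $N^{-1}\sum_i\mathrm I(\nu_k;O_i)\le\epsilon$.
- By (13), the second is at most $\mathbb E\mathcal G(\nu_k)/N+\beta$.
- By (F1), the third is at most $\mathbb ED^0[v]/N\le\mathbb ED[v]/N+\beta$. Here the divergences of Appendix A.2 are computed given $(\mathcal O,\nu_k)$.

Since $D=D[v]+D[w\mid v]$, it follows that

$$
\mathcal R+\frac1N\mathbb ED[w\mid v]\le\Phi_k+2\beta+\epsilon\le Kd\tau. \tag{17}
$$

**Proving data calibration.** Take $\|\varphi\|_\infty=1$. Discard the positions whose windows, enlarged by $s_0$ on each side, leave their tile. They form a fraction at most $Ks/r$.

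Let $Z$ be $1/d$ times the sum of $\varphi-\bar\varphi$ over the remaining positions of tile $j$. It is a function of $(V_j,O_j)$. Under the reference and given $V_j$, its terms are centered and split into $s^2$ classes of independent variables. Hölder's inequality and Hoeffding's lemma give

$$
\mathbb E_{\rm ref}\,e^{\lambda|Z|}\le2e^{\lambda^2s^2/(2d)}\qquad(\lambda>0).
$$

Optimizing (F2) over $\lambda$ gives $\mathbb E|Z|\le s\sqrt{2(\mathcal R+\log2)/d}$. Part (i) follows from (17) and the triangle inequality.

**Proving state calibration.** We have $C=V+M^\top(y-MV)+e$ with $e=Sw$. By (17), the law of $e$ given $(\mathcal O,\nu_k,V)$ has mean divergence at most $Kn\tau$ from $\mathcal N(0,I-H)$. That Gaussian field has dependence range at most $s_0$. Define

$$
\varphi_1(v,o)=\mathbb E_{e\sim\mathcal N(0,I-H)}\,\varphi\big(v,\,v+M^\top(y-Mv)+e\big).
$$

Apply the preceding concentration argument to the whole image, with at most $Ks^2$ classes. It gives

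$$
\mathbb E|\langle\varphi(V,C)\rangle-\langle\varphi_1(V,o)\rangle|\le Ks\sqrt\tau .
$$

The statistic $\varphi_1$ has width at most $s+4s_0$. For a fresh observation of $v$, the vector $M^\top\xi+e$ is standard Gaussian given the mask. So $\bar\varphi_1(v)=\mathbb E\varphi(v,v+\zeta)$, and (i) applied to $\varphi_1$ proves (ii).

**Recovering the clean statistics.** Regard the statistic in (iii) as a function $\varphi(v,o)$. Then $\bar\varphi$ is a continuous function of finitely many entries of $\kappa*v$.

For a finite set $E$ of pixels and $u\in\mathbb R^E$, consider the data statistic $\psi(o)=\prod_{p\in E}\omega_pe^{\mathrm iu_py_p}$. It satisfies

$$
\bar\psi(v)=\alpha^{|E|}e^{-\|u\|^2/2}\,e^{\mathrm i\langle u,(\kappa*v)_E\rangle}.
$$

By trigonometric approximation, for each $\theta>0$ there is a real local statistic $\psi$ of the data alone with $\|\bar\varphi-\bar\psi\|_\infty\le\theta$.

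If $\hat\kappa$ has no zeros, Wiener's lemma provides a summable inverse filter. Each entry of $v$ is then a uniform limit of finite linear combinations of entries of $\kappa*v$. So the same approximation holds for every local $\varphi(v,o)$ that is continuous in $v$.

Part (i), applied to $\varphi-\psi$, gives

$$
\mathbb E|\langle\varphi(V,o)\rangle-\langle\psi(o)\rangle|\le\theta+K_{\varphi,\psi}\sqrt\tau .
$$

The same bound holds with $x$ in place of $V$, because the corresponding average has variance $O(1/n)$. Subtract the two, let $\tau\to0$, and then let $\theta\to0$. This proves (iii). ∎

**Proving Corollary 1.** Apply (iii) to the statistic $(F(o)_0-(T*v)_0)^2$ for each $F\in\mathcal F$. Since $\mathcal F$ is finite,

$$
\|\hat x-T*x\|_n^2\le\min_F\|F(o)-T*x\|_n^2+o(1).
$$

Two triangle inequalities give part (i).

For part (ii), enumerate the rules that are rational combinations of indicators of rational boxes in finitely many data coordinates. These are dense in $L^2$ for every law of the data on $\mathbb Z^2$. Let $\mathcal F_J$ contain the first $J$ rules. Let $T_J$ have transfer function $1-(1-|\hat\kappa|^2)^J$, so that $T_J=q*\kappa$ for a finite filter $q$.

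Use the schedule of Appendix B. The error in (i) is uniform in $x$ for each $J$. It therefore still vanishes along some $J_n\to\infty$ chosen independently of the field.

Both main terms in (i) are nonincreasing in $J$. Apply (i) conditionally on $X$ and use Minkowski's inequality. For every fixed $J$, we obtain

$$
\limsup_n\|\hat x-x\|_n\le\min_{F\in\mathcal F_J}\big(\mathbb E(F(o)_0-X_0)^2\big)^{1/2}+2\Big(\int(1-|\hat\kappa|^2)^{2J}d\mu_X\Big)^{1/2},
$$

where $\mu_X$ is the spectral measure. Here we used stationarity and the fact that the periodic boundary affects only $O_J(\sqrt n)$ positions. As $J\to\infty$, the first term tends to the square root of the Bayes risk. The second tends to zero by dominated convergence. ∎

### A.4 Proof of Theorem 3

There are no crossing rows, so $\beta=0$ and $W_i$ depends only on $(O_i,\nu_k)$. We show that $\overline W_k$ shrinks with $\Phi_k$, which speeds up (16).

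In this proof, $L(v)=\exp\sum_p\omega_p(ay_pv_p-a^2v_p^2/2)$ is the likelihood of one tile. Let $\mathbb E_0$ denote expectation over its data when the tile is zero. Put

$$
\mathcal H(\nu)=\mathbb E_0\big(\sqrt{L(\pi)}-\sqrt{L(\nu)}\big)^2 .
$$

Write $A\lesssim A'$ if $A\le K_\theta(A')^{1-\theta}$ for every $\theta\in(0,1)$, uniformly in $\pi$ and $\nu$.

**Comparing distances.** By Jensen's inequality, $L(\nu)^{\pm1}$ has all moments bounded uniformly in $\nu$ under $\mathbb E_0$. The same holds for $g_c(\nu)^{\pm1}$ under $c\sim\gamma$. For nonnegative $Z,Z'$ with all moments bounded, Hölder's inequality gives $\mathbb E[ZZ']\lesssim\mathbb EZ$.

Let $\mu=\pi-\nu$ and $\mu_j=\int v^{\otimes j}d\mu$, and define

$$
\mathcal M(\lambda)=\sum_{j\ge1}\frac{\lambda^j\|\mu_j\|^2}{j!}\le4e^{\lambda b^2d}.
$$

Hölder's inequality for this series gives $\mathcal M(2)\lesssim\mathcal M(\alpha a^2)$.

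Next, $\mathbb E_0[L(v)L(v')]=\mathbb E\exp(a^2\sum_p\omega_pv_pv_p')$. Expand the exponential and use $\alpha^j\le\mathbb E[\omega_{p_1}\cdots\omega_{p_j}]\le1$. This gives

$$
\mathcal M(\alpha a^2)\le\mathbb E_0L(\mu)^2\le\mathcal M(2),\qquad \mathbb E_0\Big\|\int vL(v)\,d\mu\Big\|^2\le\mathcal M(2).
$$

In the same way, $\mathbb E_\gamma g_c(\mu)^2=\mathcal M(1)$. Factoring the difference $L(\pi)-L(\nu)$ gives $\mathbb E_0L(\mu)^2\lesssim\mathcal H(\nu)$. Hence $\mathcal M(2)\lesssim\mathcal H(\nu)$.

On one tile, $\hat x_\pi-\hat x_\nu=L(\pi)^{-1}\int(v-\hat x_\nu)L(v)\,d\mu$. Also, the one-tile law $Q$ of (5) averages to $\gamma$ under $\mathbb E_0$, and $L(\pi)\le4\Theta^2L(\nu)$ wherever $W_i\ne0$. Therefore

$$
\mathbb E_{\mathsf P_\pi}\|\hat x_\pi-\hat x_\nu\|^2\lesssim\mathcal H(\nu),\qquad \mathbb E_{\mathsf P_\pi}W_i\le4\Theta^2\,\mathbb E_\gamma\frac{g_c(\mu)^2}{g_c(\nu)}\lesssim\mathcal H(\nu). \tag{18}
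$$

**Handling reuse of the data.** If $\mathbb Ee^{Z_\nu}\le1$ for every $\nu\in\mathcal P$, then $\mathbb EZ_{\nu_k}\le\log|\mathcal P|\le N\epsilon$. We use this twice.

First, independence and the AM–GM inequality give $\mathbb Ee^{-\mathcal G(\nu)/2}\le(1-\mathcal H(\nu)/2)^N$. Hence

$$
\mathbb E\mathcal H(\nu_k)\le\mathbb E\mathcal G(\nu_k)/N+2\epsilon\le\Phi_k+2\epsilon .
$$

Second, let $\psi(O,\nu)$ take values in $[0,1]$. The bound $e^\psi\le1+2\psi$ gives

$$
\frac1N\sum_i\mathbb E\psi(O_i,\nu_k)\le2\,\mathbb E\int\psi(O,\nu_k)\,\mathsf P_\pi(dO)+\epsilon .
$$

Put $\Psi_k=\Phi_k+3\epsilon\ge\mathbb E\mathcal H(\nu_k)+\epsilon$. Apply the last display to the two bounded quantities in (18), after rescaling. Since $z^{1-\theta}\le\epsilon^{-\theta}(z+\epsilon)$, there is $K_1\ge1$ with

$$
\overline W_k+\|\hat x_{\nu_k}-\hat x_\pi\|_n^2\le K_1\epsilon^{-\theta}\Psi_k. \tag{19}
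$$

**Closing the recursion.** Take $t=\epsilon^\theta/(6K_1)$ in (16). Then

$$
\Psi_{k+1}\le(1-\eta t/6)\Psi_k+3\epsilon .
$$

Since $\Psi_0\le W+3$, we get $\Psi_k\le K\epsilon^{1-\theta}$ for $k\ge K\epsilon^{-\theta}\log(2/\epsilon)$. Substitute this in (19) and replace $\theta$ by $\theta/2$. ∎

### A.5 Proof of Proposition 1

Here $C^0=h=Hx+M^\top\xi$. Extend a tile vector $v\ne0$ by zero outside tile $i$. Hoeffding's lemma and $\|M\|\le a$ give

$$
\mathbb Eg_{h_i}(v)=e^{-\|v\|^2/2}\,\mathbb Ee^{\langle x,Hv\rangle+\langle\xi,Mv\rangle}\le e^{(a^4b^2+a^2-1)\|v\|^2/2}<1 .
$$

By Jensen's inequality, $\mathbb E\ell(h,\nu)<0$ unless $\nu$ is the point mass at zero, for which it equals zero. Training therefore returns that point mass. It follows that $V^1=0$ and $C^1=(I+H)^{-1}(h+Hh)=h$. The claim follows by induction. ∎

## B Implementation Details

**A trainable network.** Under model (4), place the atoms of $\nu$ on a grid of spacing at most $\varsigma\le1$ in $[-b,b]^d$. There are $J\le(2+2b/\varsigma)^d$ atoms. The denoiser is then a softmax layer, and Step 2 is a categorical draw.

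Training has three sources of error.

1. Moving any prior to the grid changes $\ell(C,\cdot)$ by at most $\varsigma(\|C\|_1+bn)$. By (7), this has mean at most $K\varsigma n$.
2. Fit the weights by EM from the uniform vector. After $t$ updates, the gap in average log-likelihood is at most $(\log J)/t$ (Csiszár and Tusnády, 1984; Aubin-Frankowski et al., 2022). Take $t=\lceil(\log J)/\varsigma\rceil$.
3. Round each weight up to a multiple of $1/\lceil J/\varsigma\rceil$ and renormalize. This loses at most $\varsigma$ per tile and leaves at most $(2+J/\varsigma)^J$ possible priors.

Consequently, uniformly in $x$ and $k$,

$$
\epsilon\le Kd\varsigma+\frac{J\log(2+J/\varsigma)}N .
$$

**Schedules.** For a fixed tolerance, choose $r$ first, then $\varsigma$ and $k$. These choices make $\tau$ small for all large $n$.

To have $\tau\to0$, take

$$
r\to\infty,\qquad r^4=o(\log n),\qquad \varsigma=e^{-\sqrt{\log n}},\qquad k=\lceil1/\varsigma\rceil .
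$$

Then $\log\Lambda=o(\sqrt{\log n})$ and $J=n^{o(1)}$. There are $n^{o(1)}$ iterations, and each refit takes $n^{1+o(1)}$ arithmetic operations.

**Training error in Theorem 3.** Fix $d$ and assume no blur. We use the moment-matching construction of Ghosal and van der Vaart (2001). Let $\nu$ maximize $\ell(C^k,\cdot)$, and put $j=\lceil\log_2N\rceil$.

By Carathéodory's theorem, there is a prior $\nu'$ with at most $(j+1)^d+1$ atoms that matches the integral of $e^{-\|v\|^2/2}$ times every monomial of degree at most $j$. Taylor expansion gives

$$
|g_c(\nu)-g_c(\nu')|\le2^{-j}e^{2b\sqrt d\|c\|}.
$$

Round its atoms and weights to precision $N^{-2}$. Every tile prior satisfies $g_c\ge e^{-K(1+\|c\|)}$, so the total change in $\log g_c$ is at most $KN^{-1}e^{K\|c\|}$.

Without blur, (7) holds on each tile with $d$ in place of $n$. So $\mathbb Ee^{K\|C_i^k\|}$ is bounded uniformly in $i$, $k$ and $x$. This gives $\delta\le K/N$ and $\log|\mathcal P|\le K\log^{d+1}N$, as required.
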